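\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Absolute Maxima and the Error of the Winner\\ among Correlated Normal Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest of $n$ jointly normal estimates with equal variances is used to estimate its own mean. For every correlation matrix, equal means maximize the mean squared error and the positive exponential moments of the squared error. The mean squared error is never below the nominal variance. The unadjusted two-sided interval has at most nominal coverage, for all means and levels, if and only if $1-\rho_{ij}$ satisfies the triangle inequality. Under that condition, equal means minimize the coverage of every symmetric interval of fixed width. For other correlations $|\rho_{ij}|<1$ they do so for all sufficiently large widths, but not always for small widths.
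\end{abstract}

\section{Introduction}

\citet{JP} observed that a standard bivariate normal pair satisfies
\begin{equation}\label{JP}
|\max(X_1,X_2)|\eqd|X_1|
\end{equation}
whatever its correlation. They traced this to \emph{reverse exchangeability}, the symmetry $(X_1,X_2)\eqd(-X_2,-X_1)$, and went on to compare the absolute maxima of longer sequences.

The absolute maximum has a statistical meaning. Let $Y_i=\mu_i+X_i$, $i=1,\dots,n$, estimate the performance of $n$ treatments or investment funds, with standard normal errors that have a joint normal distribution. If $Y_J$ is the largest estimate, the error made in reporting it is
\[
S_\mu:=Y_J-\mu_J=X_J .
\]
When the means are tied, $S_\mu$ equals $M:=\max(X_1,\dots,X_n)$. Is $|M|$ the worst absolute error that selection can produce? If so, its distribution gives the maximum risk of $Y_J$ and the exact critical value for an interval $Y_J\pm x$.

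The one-sided question is trivial, since $S_\mu\le M$. In the two-sided question, separating the means lightens the upper tail of the error but makes its lower tail heavier. For $n=2$ these effects cancel exactly, so a general comparison has nothing to spare.

For independent errors, the squared error risk was studied by \citet{SS}, and intervals of fixed width by \citet{V}, \citet{FCW} and \citet{BHS}. The methods of \citet{AKM} and \citet{ZF} allow dependence. They produce data-dependent widths by conditioning or by starting from simultaneous confidence regions, and do not determine the least favorable means for $|S_\mu|$.

Our main result, Theorem~\ref{main}, holds for every correlation matrix. It shows that
\[
1\le\E S_\mu^2\le\E M^2
\qquad\text{and}\qquad
\E e^{\theta S_\mu^2/2}\le\E e^{\theta M^2/2}\quad(0<\theta<1),
\]
and that the mean squared error is nonincreasing along every ray leaving the tied configuration. The proof bounds the cost of selection by a weighted area of a random polygon that does not depend on the means. For $n=2$ the polygon is a segment, which accounts for \eqref{JP}.

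We then turn to coverage. Theorem~\ref{tri} gives $|X_1|\st|S_\mu|\st|M|$ when $1-\rho_{ij}$ satisfies the triangle inequality. It also shows that this condition is necessary for the first comparison to hold for all $\mu$. Without it, ties need not be least favorable for $Y_J\pm x$ when $x<2/\sqrt3$ (Example~\ref{counter}). By Theorem~\ref{high}, however, they are least favorable whenever all $|\rho_{ij}|\le\rho_*<1$ and $x$ exceeds a threshold depending only on $n$ and $\rho_*$. We do not compute that threshold, and the coverage question for arbitrary correlations at a prescribed level such as $95\%$ remains open.

\section{The Error of the Winner for Bivariate Distributions}

Throughout, $X\sim N_n(0,R)$, where $R=(\rho_{ij})$ is a correlation matrix with $\rho_{ij}<1$ for $i\ne j$. It may be singular. Any common variance reduces to this case by scaling. We write
\[
X_i=v_i\cdot Z,\qquad d_{ij}:=1-\rho_{ij}=\tfrac12|v_i-v_j|^2,
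\]
where $Z\sim N_n(0,I)$ and $v_1,\dots,v_n$ are distinct unit vectors. No three of these vectors lie on a line. The notation $U\st V$ means that $\Pr[U>x]\le\Pr[V>x]$ for all $x$.

\begin{defn}
For $\mu\in\mathbb R^n$, the \emph{winner} is the almost surely unique index $J$ maximizing $\mu_i+X_i$, and its \emph{error} is $S_\mu=X_J$. We say that \emph{ties are least favorable at $x>0$} if
\begin{equation}\label{LF}
\inf_{\mu}\Pr[\,|S_\mu|\le x\,]=\Pr[\,|M|\le x\,].
\end{equation}
\end{defn}

At any given $\mu$, the winner is almost surely unchanged by sufficiently small changes of the means. Since $|S_\mu|\le\max_i|X_i|$, the expectations of functions of $S_\mu$ used below are continuous in $\mu$.

The bivariate case is known; see \citet{BHS}. We recall its proof because the same reflection is used in Section~\ref{sectri}.

\begin{prop}\label{two}
If $n=2$, then $|S_\mu|\eqd|X_1|$ for every $\mu$.
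\end{prop}

\begin{proof}
The reflection $(X_1,X_2)\mapsto(-X_2,-X_1)$ preserves the distribution of $X$. It also preserves $X_1-X_2$, and hence the winner. Therefore $\Pr[|X_2|\le x,\,J=2]=\Pr[|X_1|\le x,\,J=2]$. Add $\Pr[|X_1|\le x,\,J=1]$ to both sides.
\end{proof}

\section{Squared Error for Multivariate Distributions}

Let $Z'$ be an independent copy of $Z$, and put $X_i'=v_i\cdot Z'$. Define
\[
\Pi:=\operatorname{conv}\{(X_i,X_i'):1\le i\le n\}\subset\mathbb R^2,
\qquad
\Gamma(\theta):=\frac1{2\pi}\,\E\int_\Pi e^{\theta|w|^2/2}\,dw .
\]
Each $X_i^2+X_i'^2$ is $\chi^2_2$, so $\Gamma(\theta)<\infty$ for $\theta<1$.

\begin{thm}\label{main}
The following hold for every $n$, $R$ and $\mu$.

(i) For $0<\theta<1$,
\[
\E e^{\theta S_\mu^2/2}\le\E e^{\theta M^2/2}
=\frac{1+\theta\,\Gamma(\theta)}{\sqrt{1-\theta}} .
\]

(ii) For $\theta<0$, we have $\E e^{\theta S_\mu^2/2}\le\E e^{\theta X_1^2/2}$.

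(iii) The function $\lambda\mapsto\E S_{\lambda\mu}^2$ is nonincreasing on $[0,\infty)$, and
\begin{equation}\label{mse}
1\le\E S_\mu^2\le\E M^2=1+\frac1\pi\,\E\operatorname{area}(\Pi).
\end{equation}
\end{thm}

The upper bound in \eqref{mse} is attained at ties. The lower bound is approached as one mean tends to infinity. Theorem~\ref{main} rests on two propositions, the first of which is a change of variables continued to a complex parameter.

\begin{prop}\label{plane}
Let $\psi:\mathbb R^2\to\mathbb R$ be smooth and convex, with bounded gradient and Hessian. Put $w=\nabla\psi(y)$, $w^\perp=(w_2,-w_1)$ and $D=\det\nabla^2\psi(y)$. For all $\omega>0$ and $\tau\in\mathbb C$,
\[
\int_{\mathbb R^2}
\exp\Big\{-\frac\omega2\big(|y|^2+2\tau\,y\cdot w^\perp+\tau^2|w|^2\big)\Big\}
(1+\tau^2D)\,dy=\frac{2\pi}\omega .
\]
\end{prop}

\begin{proof}
For real $\tau$, the map $T(y)=y+\tau w^\perp$ has Jacobian
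\[
(1+\tau\psi_{12})(1-\tau\psi_{12})+\tau^2\psi_{11}\psi_{22}=1+\tau^2D\ge1 .
\]
It is proper because $w$ is bounded. A proper local diffeomorphism of $\mathbb R^2$ is a covering map, and hence a diffeomorphism. The integral is thus $\int e^{-\omega|T|^2/2}\,dT=2\pi/\omega$. Since $w$ and $D$ are bounded, the integral is an entire function of $\tau$, and the identity extends to $\mathbb C$.
\end{proof}

To apply this we smooth the selection rule. Fix $\theta<1$ and $\varepsilon>0$, and let
\[
f(z):=\varepsilon\log\sum_{i=1}^n\exp\{(\mu_i+v_i\cdot z)/\varepsilon\}.
\]
This function is convex, its Hessian is bounded, and its gradient is a convex combination of the $v_i$. For $r>0$ define
\begin{gather*}
v=\nabla f(rZ),\qquad H=\nabla^2f(rZ),\qquad Q=(Z^THZ)H-HZZ^TH,\\
b=1-\theta|v|^2,\qquad \kappa=b^{-1/2}e^{\theta(v\cdot Z)^2/2}.
\end{gather*}
The number $b$ lies between $1$ and $1-\theta$. The matrix $Q$ is positive semidefinite by the Cauchy--Schwarz inequality, and $I-\theta vv^T$ is positive definite. Hence
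\[
q_0=1,\qquad
q_1=\tr\{Q(I-\theta vv^T)^{-1}\}=\tr Q+\frac\theta b\,v^TQv,\qquad
q_2=\frac{r^2}{b^2}\,v^TQv
\]
are nonnegative. They define three nonnegative measures on $[0,\infty)$:
\begin{equation}\label{mj}
m_j(B):=\int_0^\infty\E\Big[\kappa\,q_j\,\mathbf 1\Big\{\frac{r^2}{2b}\in B\Big\}\Big]\,r\,dr,
\qquad j=0,1,2 .
\end{equation}

\begin{prop}\label{balance}
The measures \eqref{mj} satisfy
\begin{equation}\label{key}
m_0(du)+\theta^2m_2(du)=\big(1+\theta\,m_1[0,u]\big)\,du .
\end{equation}
The total mass of $m_1$ is $\Gamma(\theta)$, whatever the values of $\mu$ and $\varepsilon$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{plane} to $\psi(y)=f(y_1Z+y_2Z')$ with $\tau^2=-\theta/\omega$. This gives
\begin{equation}\label{star}
\frac\omega{2\pi}\int F\,dy=1+\frac\theta{2\pi}\int FD\,dy,
\qquad
F:=\exp\Big\{-\frac\omega2|y|^2-\omega\tau\,y\cdot w^\perp+\frac\theta2|w|^2\Big\}.
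\end{equation}
We may take expectations under the integral signs. For $\theta\le0$ the integrands are nonnegative. For $\theta>0$ the number $\tau$ is imaginary, so $|F|=e^{-\omega|y|^2/2+\theta|w|^2/2}$. Integrability then follows from $w\in\Pi$, $\theta<1$, and $D\le C|Z|^2|Z'|^2$.

The distribution of $(Z,Z')$ is invariant under rotations of the pair, so the expected integrands depend only on $r=|y|$. At $y=(r,0)$,
\[
w=(v\cdot Z,\;v\cdot Z'),\qquad y\cdot w^\perp=r\,v\cdot Z',\qquad D=Z'^TQZ',
\]
where $v$ and $Q$ depend on $Z$ but not on $Z'$. Put $t=v\cdot Z'$. Completing the square gives, for real $c$ and then for complex $c$ by analyticity,
\begin{align}
\E[e^{ct+\theta t^2/2}\mid Z]&=b^{-1/2}e^{c^2|v|^2/(2b)},\notag\\
\E[De^{ct+\theta t^2/2}\mid Z]&=b^{-1/2}e^{c^2|v|^2/(2b)}
\Big(q_1+\frac{c^2}{b^2}\,v^TQv\Big).\label{tilt}
\end{align}
Indeed, for real $c$ the tilted distribution of $Z'$ has mean $cv/b$ and covariance $(I-\theta vv^T)^{-1}$. Take $c=-\omega\tau r$, so that $c^2=-\omega\theta r^2$. Since $1+\theta|v|^2/b=1/b$, we obtain
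\[
\E[F\mid Z]=\kappa e^{-\omega r^2/(2b)},\qquad
\E[FD\mid Z]=\kappa e^{-\omega r^2/(2b)}(q_1-\omega\theta q_2).
\]
The Laplace transforms $\widehat m_j(\omega)=\int e^{-\omega u}m_j(du)$ are finite, because $|v\cdot Z|\le\max_i|X_i|$ and $q_j\le C(1+r^2)(1+|Z|^2)$. The expectation of \eqref{star} therefore reads
\[
\omega\,\widehat m_0(\omega)=1+\theta\,\widehat m_1(\omega)-\omega\theta^2\,\widehat m_2(\omega),
\qquad\omega>0 .
\]
Dividing by $\omega$ and using uniqueness of Laplace transforms proves \eqref{key}.

By \eqref{tilt} with $c=0$,
\[
m_1[0,\infty)=\frac1{2\pi}\,\E\int e^{\theta|w|^2/2}D\,dy .
\]
Up to scaling, $\psi$ is the cumulant function of an exponential family on the points $(X_i,X_i')$. If $\Pi$ has an interior, the mean value map $y\mapsto w$ is a diffeomorphism onto that interior, with Jacobian $D$. Otherwise $D\equiv0$. In both cases the inner integral equals $\int_\Pi e^{\theta|w|^2/2}dw$.
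\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $L_\theta(r)=\sqrt{1-\theta}\;\E\exp(\theta S_{\mu/r}^2/2)$, a continuous function of $r>0$. As $\varepsilon\downarrow0$, the vector $v$ tends almost surely to the $v_i$ that maximizes $\mu_i+rX_i$. Hence $v\cdot Z\to S_{\mu/r}$ and $b\to1-\theta$. By dominated convergence, for every bounded interval $B\subset(0,\infty)$,
\begin{equation}\label{limit}
m_0(B)\longrightarrow\int_BL_\theta\big(\sqrt{2(1-\theta)u}\,\big)\,du .
\end{equation}
Since $m_2\ge0$, Proposition~\ref{balance} bounds the density of $m_0$ by $1$ if $\theta<0$, and by $1+\theta\Gamma(\theta)$ if $\theta>0$. By \eqref{limit} and continuity, $L_\theta(1)$ obeys the same bounds. This proves (ii).

To finish (i), we show that ties attain the bound. Fix $0<\theta<1$ and $\varepsilon$, and let $\omega\downarrow0$ in the expectation of \eqref{star}. We have $|F|\le e^{\theta|w|^2/2}$ and $F\to e^{\theta|w|^2/2}$, so the right side tends to $1+\theta\Gamma(\theta)$. After the substitution $r=s/\sqrt\omega$, the left side is
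\[
\int_0^\infty\E\big[\kappa\,e^{-s^2/(2b)}\big]\,s\,ds .
\]
As $r\to\infty$ we have $v\cdot Z\to M$ and $b\to1-\theta$ almost surely. By dominated convergence the left side tends to $\sqrt{1-\theta}\;\E e^{\theta M^2/2}$, as required.

Letting $\theta\to0$ in (i) and (ii) and comparing first-order terms gives \eqref{mse}.

For monotonicity, take $0<\theta\le1/2$. Then $v^TQv\le\tr Q\le q_1$ and $b\ge1/2$, so $q_2\le4uq_1$ at $u=r^2/(2b)$. It follows that $m_2[0,u]\le4u\Gamma(1/2)$. Let $B=[u_1,u_1+\eta]$ and $B'=[u_2,u_2+\eta]$, where $0<u_1<u_2$. The density on the right of \eqref{key} is nondecreasing, so
\[
m_0(B)\le m_0(B')+4\theta^2(u_2+\eta)\Gamma(1/2).
\]
Let $\varepsilon\downarrow0$ and use \eqref{limit}. Uniformly in $r$,
\[
L_\theta(r)=1+\tfrac\theta2\big(\E S_{\mu/r}^2-1\big)+O(\theta^2).
\]
Subtract $\eta$ from both sides, divide by $\theta\eta$, and let $\theta\downarrow0$ and then $\eta\downarrow0$. We obtain $\E S^2_{\mu/\sqrt{2u_1}}\le\E S^2_{\mu/\sqrt{2u_2}}$. Continuity includes the endpoint $\lambda=0$.
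\end{proof}

\begin{cor}
For every $R$ and $\mu$, and for $0<p\le2$, we have $\E|S_\mu|^p\ge\E|X_1|^p$.
\end{cor}

\begin{proof}
For $p<2$, apply (ii) in the representation $|s|^p=c_p\int_0^\infty(1-e^{-ts^2})t^{-1-p/2}dt$, where $c_p>0$. The case $p=2$ is in \eqref{mse}.
\end{proof}

\begin{rem}
The polygon is familiar when $\mu=0$. Its expected area is the second intrinsic volume of $\operatorname{conv}\{v_i\}$ \citep{T}, and the value of $\E M^2$ in \eqref{mse} also follows from the classical formula for area in terms of the support function. For independent $X_i$, \citet{KZ} relate the distribution of $M^2$ to the probability that $\Pi$ contains a given point. The contribution of Theorem~\ref{main} is the comparison between different mean vectors.
\end{rem}

\begin{example}
Let $n=3$. A $2\times2$ matrix of independent standard normal entries has expected absolute determinant $1$. Hence
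\[
\sup_\mu\E S_\mu^2=1+\frac1\pi\operatorname{area}\big(\operatorname{conv}\{v_1,v_2,v_3\}\big),
\]
where the triangle has sides $\sqrt{2d_{ij}}$. For independent errors this is $1+\sqrt3/(2\pi)$.\hfill$\square$
\end{example}

\section{Stochastic Ordering and the Triangle Condition}\label{sectri}

We next ask when the comparisons in \eqref{mse} hold for the entire distribution of $|S_\mu|$.

\begin{defn}
The matrix $R$ satisfies the \emph{triangle condition} if $d_{ik}\le d_{ij}+d_{jk}$ for all $i,j,k$. The vector $\nu$ is a \emph{contraction} of $\mu$ if $\nu_i-\nu_j$ lies between $0$ and $\mu_i-\mu_j$, inclusive, for all $i,j$.
\end{defn}

\begin{thm}\label{tri}
The following are equivalent:

(a) $R$ satisfies the triangle condition;

(b) $|S_\mu|\st|S_\nu|$ whenever $\nu$ is a contraction of $\mu$;

(c) $|X_1|\st|S_\mu|$ for every $\mu$.

\noindent When they hold, ties are least favorable at every $x>0$.
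\end{thm}

The proof follows the winner as the means move from $\nu$ to $\mu$. Put $\gamma=\mu-\nu$ and
\[
Y_i(t)=\nu_i+t\gamma_i+X_i,\qquad
\Delta_{ij}(t)=\nu_i-\nu_j+t(\gamma_i-\gamma_j).
\]
Let $p_{ij}$ be the density of $X_j-X_i$. Let $B_{ij}(t)$ be the event that $Y_k(t)\le Y_i(t)$ for all $k\ne i,j$.

\begin{prop}\label{flux}
For any $\mu,\nu$ and any bounded measurable $g$,
\begin{multline}\label{fluxeq}
\E g(S_\nu)-\E g(S_\mu)
=\sum_{\gamma_i>\gamma_j}(\gamma_i-\gamma_j)\int_0^1p_{ij}(\Delta_{ij}(t))\\
\times\E\big[\{g(X_j)-g(X_i)\}\mathbf 1_{B_{ij}(t)}\bigm|X_j-X_i=\Delta_{ij}(t)\big]\,dt .
\end{multline}
\end{prop}

\begin{proof}
Almost surely no two of the lines $t\mapsto Y_i(t)$ coincide. Almost surely no three are concurrent, since any three of the $v_i$ are affinely independent. The lead therefore passes from $j$ to $i$ exactly when $\gamma_i>\gamma_j$ and $B_{ij}(t)$ occurs at the crossing time of these two lines. This time has density $(\gamma_i-\gamma_j)p_{ij}(\Delta_{ij}(t))$. Sum the changes in $g(X_J)$ over $0<t<1$ and take expectations.
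\end{proof}

\begin{proof}[Proof of Theorem~\ref{tri}]
(a)$\Rightarrow$(b). Take $g(s)=\mathbf 1\{|s|>x\}$ in \eqref{fluxeq} and consider one term. Since $\nu$ is a contraction of $\mu$, the inequality $\gamma_i>\gamma_j$ implies $\Delta:=\Delta_{ij}(t)\ge0$. With $U=(X_i+X_j)/2$,
\[
g(X_j)-g(X_i)=g(U+\Delta/2)-g(U-\Delta/2).
\]
This is an odd function of $U$, nonnegative for $U\ge0$. If $\rho_{ij}=-1$, then $U=0$ and the term vanishes. Otherwise write $X_k=\beta_kU+W_k$, where $W$ is independent of $U$ and
\[
\beta_k=\frac{\rho_{ik}+\rho_{jk}}{1+\rho_{ij}} .
\]
By (a), $\beta_k\le1=\beta_i=\beta_j$. Thus $W$ determines $X_j-X_i$, and for fixed $W$ the indicator of $B_{ij}(t)$ is nondecreasing in $U$. Pairing $U$ with $-U$, which is the reflection of Proposition~\ref{two}, shows that the term is nonnegative. This proves (b), and $\nu=0$ gives \eqref{LF}.

(b)$\Rightarrow$(c). Increase a largest coordinate $\mu_i$ by $\lambda>0$. Then $\mu$ is a contraction of the new vector, whose error tends to $X_i$ as $\lambda\to\infty$.

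(c)$\Rightarrow$(a). Suppose that $d_{13}>d_{12}+d_{23}$. We find $\mu$ with $\E\cosh S_\mu<\E\cosh X_1=e^{1/2}$, contradicting (c). By sending the other means to $-\infty$, we may take $n=3$. Tilting by $e^{\pm X_i}$ adds $\pm\rho_{ij}$ to the mean of $X_j$, so
\[
e^{-1/2}\,\E e^{\pm S_\mu}=\sum_{i=1}^3\Pr[\,Y_j-Y_i\le\pm d_{ij}\text{ for all }j\ne i\,].
\]
Draw an arrow $i\to j$ when $Y_i-Y_j>d_{ij}$. The resulting graph has no directed cycle. With the plus sign, the sum is the expected number of vertices receiving no arrow. With the minus sign, it is the expected number sending two arrows. These two numbers add to $3$ if there are no arrows, to $1$ if the graph is a directed path with two arrows, and to $2$ in every other case. Therefore
\[
2e^{-1/2}\,\E\cosh S_\mu-2=\Pr[\text{no arrows}]-\Pr[\text{directed path}].
\]
Put $V_1=Y_1-Y_2$ and $V_2=Y_2-Y_3$. If there are no arrows, then $V_1+V_2\le d_{12}+d_{23}$. There is a directed path on the nonempty open triangle
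\[
V_1>d_{12},\qquad V_2>d_{23},\qquad V_1+V_2<d_{13}.
\]
The covariance matrix $C$ of $(V_1,V_2)$ is nonsingular. Choose $\mu$ so that its mean is $\lambda C(1,1)^T$. Its density is then proportional to $e^{\lambda(V_1+V_2)}$ times the centered density. Since $V_1+V_2>d_{12}+d_{23}$ on the triangle, a directed path is more probable than no arrows when $\lambda$ is large.
\end{proof}

Under the triangle condition, then, the $1-\alpha$ quantile of $|M|$ is the smallest $x$ for which $Y_J\pm x$ covers $\mu_J$ with probability at least $1-\alpha$ for all means.

\begin{example}
The triangle condition holds for equicorrelated errors, and whenever all correlations between distinct errors lie in $[0,1/2]$. It also holds if $\rho_{ik}\ge\rho_{ij}\rho_{jk}$ for all $i,j,k$, because
\[
\rho_{ij}+\rho_{jk}\le1+\rho_{ij}\rho_{jk}\le1+\rho_{ik}.
\]
This includes the one-factor model $\rho_{ij}=a_ia_j$ ($i\ne j$) with $0\le a_i<1$, and the autoregressive model $\rho_{ij}=a^{|i-j|}$ with $0\le a<1$.\hfill$\square$
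\end{example}

\begin{example}
Let $A_1,\dots,A_n$ be distinct sets with $m$ elements each. Let $Y_i$ be $m^{-1/2}$ times the sum over $A_i$ of independent normal observations with unit variance and arbitrary means. Then $d_{ij}=|A_i\triangle A_j|/(2m)$, which is a metric. Theorem~\ref{tri} thus applies to the total of the $m$ largest observations, to the best window of fixed length, and to the value of an optimal assignment or spanning tree.\hfill$\square$
\end{example}

\section{Results for High Confidence Levels}

In view of Theorem~\ref{main}, one might expect \eqref{LF} to hold for all $R$ and $x$. This is false.

\begin{example}\label{counter}
Fix $0<x<2/\sqrt3$. For small $a>0$ let
\[
X_1=Z_1\cos a-Z_2\sin a,\qquad X_2=Z_1,\qquad X_3=Z_1\cos a+Z_2\sin a .
\]
Apply \eqref{fluxeq} with $\nu=0$, $\mu=\lambda(1,0,-1)$ and $g(s)=\mathbf 1\{|s|>x\}$, and let $\lambda\downarrow0$. The difference $g(X_j)-g(X_i)$ equals $\pm1$ when $(X_i+X_j)/2$ is within $\Delta_{ij}(t)/2$ of $\pm x$, and is zero otherwise.

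Because $X_1+X_3=2X_2\cos a$, the events $B_{12}(t)$ and $B_{23}(t)$ occur near $+x$ but not near $-x$. For $B_{13}(t)$ the reverse is true. Hence
\[
\Pr[|M|>x]-\Pr[|S_\mu|>x]=\lambda^2\{\varphi(a)-2\varphi(2a)\}+o(\lambda^2),
\]
where $\varphi(a)=(2\pi\sin a)^{-1}e^{-x^2/(1+\cos a)}$ is the standard bivariate normal density at $(x,x)$ with correlation $\cos a$. Now
\[
\frac{\varphi(a)}{2\varphi(2a)}
=\cos a\,\exp\Big\{\frac{x^2}2\Big(\tan^2a-\tan^2\frac a2\Big)\Big\}
=1+\frac{3x^2-4}8\,a^2+O(a^4),
\]
which is less than $1$ for small $a$. So ties are not least favorable at $x$. By continuity the same is true for nearby nonsingular correlation matrices.\hfill$\square$
\end{example}

For correlations bounded away from $\pm1$, such a failure is confined to a bounded range of widths.

\begin{thm}\label{high}
For each $n\ge3$ and $0\le\rho_*<1$ there is a finite $x_0=x_0(n,\rho_*)$ with the following property. If $|\rho_{ij}|\le\rho_*$ for all $i\ne j$ and $x\ge x_0$, then
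\[
\Pr[\,|S_\mu|\le x\,]>\Pr[\,|M|\le x\,]
\]
for every $\mu$ whose coordinates are not all equal.
\end{thm}

The difference between these probabilities vanishes as the means approach one another, so we need estimates that are uniform in $\mu$. For $i\ne k$ put
\[
\delta_{ik}=|\mu_i-\mu_k|,\qquad
A_{ki}=\{X_i\le x\le X_k\le X_i+\delta_{ik}\},\qquad
h_{ik}=\Pr[A_{ki}]=\Pr[A_{ik}].
\]
Let $h=\max_{i\ne k}h_{ik}$. This is positive when $\mu$ is not constant.

\begin{prop}\label{double}
Fix $n$ and $\rho_*<1$. For distinct $i,j,k$,
\[
\Pr[A_{ki}\cap\{X_j>x\}]=o(h)\qquad(x\to\infty),
\]
uniformly over nonconstant $\mu$ and over $R$ with off-diagonal entries in $[-\rho_*,\rho_*]$.
\end{prop}

\begin{proof}
Constants in this proof depend only on $n$ and $\rho_*$. We may assume $\delta_{ik}>0$. Set
\[
a_{ik}=\min(1,\delta_{ik}^2),\qquad
\eta_{ik}=\min\Big(1,\frac{\delta_{ik}}{xd_{ik}}\Big),\qquad
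z=\eta_{ik}v_k+(1-\eta_{ik})\frac{v_i+v_k}{1+\rho_{ik}} .
\]
As a set of values of $Z$, the event $A_{ki}$ is a cylinder over a triangle. The triangle has diameter of order $\delta_{ik}$ and area of order $\delta_{ik}^2$.

The point of $A_{ki}$ nearest the origin is $xz$. If $\eta_{ik}=1$, this is already the nearest point of $\{X_k\ge x\}$. Otherwise both $X_k\ge x$ and $X_i-X_k\ge-\delta_{ik}$ hold with equality at $xz$, and $z$ is a nonnegative combination of their normals $v_k$ and $v_i-v_k$. Its squared length is
\[
I_{ik}:=|z|^2=1+(1-\eta_{ik})^2\frac{d_{ik}}{2-d_{ik}} .
\]
Shrinking the triangle about $xz$ by the factor $\min(1,1/\delta_{ik})$ gives
\begin{equation}\label{lower}
h_{ik}\ge a_{ik}\exp\{-x^2I_{ik}/2-Cx\},\qquad x\ge1 .
\end{equation}
By convexity, $|y|^2\ge x^2I_{ik}+|y-xz|^2$ for $y\in A_{ki}$. Also $\int_{A_{ki}}e^{-|y-xz|^2/4}dy\le Ca_{ik}$. Thus for every $\epsilon\ge0$,
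\begin{equation}\label{upper}
\Pr[A_{ki}\cap\{|Z-xz|\ge\epsilon x\}]\le Ca_{ik}\exp\{-x^2I_{ik}/2-\epsilon^2x^2/4\}.
\end{equation}

By compactness it suffices to treat sequences $(x,\mu,R)$ with $x\to\infty$ along which all the vectors $v_l$ and all the numbers $\eta_{ll'}$ converge.

Suppose first that $\lim v_j\cdot z<1$. Then $X_j>x$ eventually forces $|Z-xz|\ge\epsilon x$ for some fixed $\epsilon>0$. The assertion follows from \eqref{lower} and \eqref{upper}.

Suppose instead that $\lim v_j\cdot z\ge1$. Since $v_j\cdot v_k\le\rho_*$, we must have $\lim\eta_{ik}<1$ and $\lim(\rho_{ij}+\rho_{jk})/(1+\rho_{ik})\ge1$. The latter says that $\lim(d_{ij}+d_{jk})\le\lim d_{ik}$. On the other hand, $\delta_{ij}+\delta_{jk}\ge\delta_{ik}$. Along a further subsequence, one fixed pair $e\in\{ij,jk\}$ therefore satisfies
\[
\frac{\delta_e}{d_e}\ge(1-o(1))\frac{\delta_{ik}}{d_{ik}},
\qquad \lim d_e<\lim d_{ik}.
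\]
It follows that $a_e\ge a_{ik}/C$ eventually, that $\lim\eta_e\ge\lim\eta_{ik}$, and that $\lim I_e<\lim I_{ik}$. Now \eqref{lower} for the pair $e$, together with \eqref{upper} for $\epsilon=0$, gives $h_{ik}=o(h_e)$. This proves the assertion in the second case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{high}]
Order the means so that $\mu_1\ge\dots\ge\mu_n$. Since $S_\mu\le M$,
\begin{equation}\label{diff}
\Pr[|S_\mu|\le x]-\Pr[|M|\le x]=\Pr[S_\mu\le x<M]-\Pr[S_\mu<-x\le M].
\end{equation}
Choose $i_0<k_0$ with $h_{i_0k_0}=h$. Since $n\ge3$, we can also choose $l\notin\{1,k_0\}$.

Suppose that $i<k$, that $A_{ki}$ occurs, and that $X_k$ is the only error exceeding $x$. Then $Y_k\le Y_i$, so almost surely $k$ does not win and $S_\mu\le x<M$. These events are disjoint for different $k$. Using the pairs $(i_0,k_0)$ and $(1,l)$, we get from Proposition~\ref{double} that
\[
\Pr[S_\mu\le x<M]\ge h+h_{1l}-o(h).
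\]

Next suppose that $S_\mu<-x\le M$, and let $i$ be the winner. For every $k$ with $X_k\ge-x$ we have $0<X_k-X_i\le\mu_i-\mu_k$, so the vector $-X$ lies in $A_{ik}$. By Proposition~\ref{double} applied to $-X$, the probability that this happens while a second error is below $-x$ is $o(h)$. If $X_i$ is the only error below $-x$, then $\mu_i>\mu_k$ for all $k\ne i$. In that case $i=1$ and $-X$ lies in $A_{1l}$. Hence
\[
\Pr[S_\mu<-x\le M]\le h_{1l}+o(h).
\]
The difference \eqref{diff} is thus at least $(1-o(1))h$, uniformly in $\mu$ and $R$, and is positive for all large $x$.
\end{proof}

\begin{rem}
We do not know whether \eqref{LF} holds above a single threshold for all $n$ and $R$. By Example~\ref{counter}, such a threshold must be at least $2/\sqrt3$, the half-width of an unadjusted interval with coverage about $75\%$.
\end{rem}

\end{document}
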